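# One Swap Suffices: A Short Proof That Invariants of Neural Networks Are Hard to Find

Claude

*Autonomous unpublished manuscript*

**Abstract**

Knowing which transformations of its input a neural network ignores goes some way toward explaining it. Ensign, Neville, Paul and Venkatasubramanian proved that this knowledge is expensive: it is NP-hard to find a nontrivial permutation of the input bits that preserves the output of a threshold network. Their reduction makes a sequence of adaptive queries and rebuilds the network after each one.

In this paper, we prove their theorem in a few lines, with one query. A second argument, only slightly longer, shows that the problem stays hard for a single threshold gate with positive weights, which answers their question about perceptrons. Both proofs build a network in which only one permutation, a swap of two inputs, could possibly be the answer.

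**Keywords:** Neural Networks, Perceptrons, NP-hardness, Permutation Invariance

## 1. Introduction

Can the inputs of a neural network be rearranged without changing what it computes? Such a rearrangement reveals a distinction that the network does not make, and suggests a more economical representation of the data. Ensign et al. (2017) call the task of finding one FINDP. Their main result (Theorem 6 of their paper) is that FINDP is NP-hard.

The obstacle to proving this is that a solver may return any invariant it likes, including one that says nothing about the instance we want to decide. Ensign et al. deal with this by making progress from every possible answer. They build a verifier for KNAPSACK, use a cycle of the returned permutation to merge or delete inputs, check that feasibility is preserved, and repeat. A charging argument bounds the number of rounds by $O(n^2)$.

None of these steps is needed if the solver has no choice. When only one permutation is a candidate, the solver must tell us whether that permutation is an invariant.

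### 1.1. Our Contributions

We first prove the theorem exactly as it was stated, using the network

$$\varphi(x,s,t)=\bigl(x,\ s\wedge F(x)\bigr)$$

for a Boolean formula $F$ (Section 4). All of its weights are $\pm1$, whereas the original reduction needs large ones.

This network has several outputs. The problem allows that, but the networks of Ensign et al. have only one. We therefore give an independent proof with one output and, in fact, one gate (Section 5). Either section is a complete proof of the theorem, and the only outside fact each uses is the NP-completeness of SAT or of SUBSET SUM.

Ensign et al. close by asking whether the invariants of a perceptron can be identified efficiently. For permutations, Section 5 shows that they cannot unless P = NP. We extend this to approximate invariants (Section 5.1), and note that the problem becomes easy for perceptrons with small weights (Section 5.2).

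## 2. Related Work

The complexity of symmetry questions about Boolean functions has a long history. Borchert et al. (1996) placed a range of equivalence problems between coNP and $\Sigma_2^p$. Agrawal and Thierauf (2000) studied isomorphisms and automorphisms of formulas, using extra variables as labels that restrict where a variable can be sent. Labeling is in turn a standard tool for graph isomorphism (Köbler et al., 1993). The plan of pinning inputs in place comes from this line of work. In our proofs the pinning needs no labeling gadget: it is done by the outputs in Section 4 and by the weights in Section 5.

Testing a *given* symmetry is known to be coNP-complete (Maurer, 2011). Closest to Section 5 is work on weighted voting games, which are perceptrons with nonnegative weights. Matsui and Matsui (2000) showed that it is NP-hard to test whether two given players are interchangeable, and Aziz (2008) deduced that it is NP-hard to sort all players into classes of equal influence. Our Lemma 5 is a version of the standard argument for a given pair. These results do not by themselves settle FINDP, since a solver could return some other pair.

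What we add is a choice of weights that rules out every other permutation and creates no new solutions to the underlying instance. It makes the accepted pairs of inputs form a graph in which exactly two vertices have the same degree. Such graphs go back to Behzad and Chartrand (1967), and are well known to be threshold graphs (see Aguilar et al., 2018).

More recently, Xu (2026) proved hardness results for symmetries that relabel the values of each coordinate. Those symmetries leave the coordinates in place, so they pose a different problem from ours.

## 3. Preliminaries

We identify a string in $\{0,1\}^n$ with the set $S\subseteq[n]$ of positions that hold a 1. A *threshold gate* with integer weights $w_1,\dots,w_n$ and threshold $\theta$ *accepts* $S$ (outputs 1) if

$$w(S):=\sum_{i\in S}w_i\ \ge\ \theta,$$

and outputs 0 otherwise. A *network* is an acyclic circuit of threshold gates, and a *perceptron* is a network with one gate. Numbers are written in binary, as they must be in the reduction of Ensign et al.

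**Definition 1 (Invariant)** *A permutation $\pi$ of $[n]$ is an* invariant *of $\varphi\colon\{0,1\}^n\to\{0,1\}^\ell$ if $\varphi(\pi(S))=\varphi(S)$ for every $S\subseteq[n]$. It is* nontrivial *if it is not the identity.*

We reduce from two NP-complete problems (Cormen et al., 2009, Theorems 34.10 and 34.15).

- SAT: does a given formula in conjunctive normal form have a satisfying assignment?
- SUBSET SUM: given a finite set $A$ of distinct positive integers and a positive integer $T$, does some subset of $A$ sum to $T$?

## 4. Invariant permutations are hard to find

**Problem 4.1 (FINDP)**

***Input:*** *A network $\varphi$ with $n$ input bits and $\ell$ output bits.*

***Output:*** *A nontrivial invariant of $\varphi$, or* DNE *if there is none.*

**Theorem 2 (Ensign et al., 2017)** FINDP *is NP-hard.*

**Proof** Given an instance $F(x_1,\dots,x_n)$ of SAT, take two more input bits $s,t$ and let

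$$\varphi(x,s,t)=\bigl(x_1,\dots,x_n,\ s\wedge F(x)\bigr).$$

This is a network of linear size, because a copy of a bit, a clause and a conjunction are each one threshold gate. For example, $x_1\vee\neg x_2\vee x_3$ is the gate $x_1-x_2+x_3\ge0$.

Among the inputs with a single 1, only the one with $x_i=1$ turns on the $i$th output. Every invariant therefore fixes the position of each $x_i$, and the only nontrivial candidate is the swap of $s$ and $t$. This swap is an invariant if and only if $s\wedge F(x)=t\wedge F(x)$ for all $x,s,t$, that is, if and only if $F$ is identically 0. So FINDP returns DNE exactly when $F$ is satisfiable. ■

## 5. A single perceptron is already hard

With one output we can no longer pin the inputs by displaying them. We tell them apart instead by counting the accepted pairs they belong to.

**Theorem 3** FINDP *is NP-hard even for a perceptron with positive weights.*

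**Proof** Let $(A,T)$ be an instance of SUBSET SUM. Elements larger than $T$ can be discarded, and if $T\in A$ we can substitute the fixed yes-instance $(\{1,2\},3)$. So assume that $A$ consists of $a_1<\dots<a_{m-1}<T$.

Let $\varphi$ be the perceptron with threshold $\theta=2T+1$ and weights

$$(w_1,\dots,w_{2m})=(a_1,\ \dots,\ a_{m-1},\ \ T,\ \ T+1,\ \ \theta-a_{m-1},\ \dots,\ \theta-a_1).$$

It can be written down in polynomial time. The weights are positive and strictly increasing, and $w_i+w_{2m+1-i}=\theta$ for every $i$. Let $\tau$ swap the two middle inputs $m$ and $m+1$.

**Lemma 4** *The only possible nontrivial invariant of $\varphi$ is $\tau$.*

**Proof** Call the number of accepted two-element sets containing $i$ the *degree* of $i$. Invariants preserve degrees. We have $w_i+w_j\ge\theta$ exactly when $j\ge 2m+1-i$. This holds for $i$ values of $j$, and $j=i$ is among them exactly when $i>m$. The degrees of $1,\dots,2m$ are therefore

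$$1,\ 2,\ \dots,\ m-1,\ \ m,\ \ m,\ \ m+1,\ \dots,\ 2m-1,$$

and only the two middle inputs share a degree. ■

**Lemma 5** *$\tau$ fails to be an invariant of $\varphi$ if and only if some subset of $A$ sums to $T$.*

**Proof** The swap only moves sets that contain exactly one middle input. So it fails if and only if $\varphi(R\cup\{m\})\ne\varphi(R\cup\{m+1\})$ for some $R$ containing neither. This says that

$$w(R)+T\ <\ 2T+1\ \le\ w(R)+T+1,$$

or equivalently that $w(R)=T$. Each weight $\theta-a_i$ exceeds $T$, so such an $R$ can use only the weights $a_1,\dots,a_{m-1}$. ■

By the two lemmas, FINDP returns DNE exactly when $(A,T)$ has a solution. ■

For example, $A=\{2,3\}$ and $T=5$ give the weights $2,3,5,6,8,9$ and the threshold $11$. The middle swap turns the rejected sum $2+3+5$ into the accepted sum $2+3+6$, so there is no nontrivial invariant.

### 5.1. Approximation does not help

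A permutation $\pi$ is an *$\epsilon$-approximate invariant* of a real-valued function $\psi$ if $|\psi(\pi(S))-\psi(S)|\le\epsilon$ for all $S$. Ensign et al. show that these are hard to find for networks with the sigmoid activation $\sigma(z)=1/(1+e^{-z})$. Here too one gate is enough.

**Corollary 6** *For each fixed $0<\epsilon<1$, it is NP-hard to find a nontrivial $\epsilon$-approximate invariant of a single sigmoid gate, or report that none exists.*

**Proof** Fix a positive integer $K$ so large that $\delta=\sigma(-K)$ satisfies $\delta\le\epsilon<1-2\delta$. Given the perceptron $\varphi$ of Theorem 3, let

$$\psi(S)=\sigma\bigl(K(2w(S)-2\theta+1)\bigr).$$

Then $\psi(S)$ lies in $[1-\delta,1]$ if $\varphi$ accepts $S$, and in $[0,\delta]$ otherwise. Two values of $\psi$ are thus within $\epsilon$ of each other exactly when the corresponding values of $\varphi$ agree. So the $\epsilon$-approximate invariants of $\psi$ are the invariants of $\varphi$. ■

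### 5.2. Perceptrons with small weights are easy

The large weights in Theorem 3 cannot be avoided unless P = NP. This follows from a classical counting argument in threshold logic (Chow, 1961; Muroga, 1971), which we include for completeness.

**Proposition 7** *For a perceptron with integer weights,* FINDP *can be solved in time polynomial in the input length and $W=\sum_i|w_i|$.*

**Proof** Let $c_i$ be the number of accepted sets containing $i$. Invariants preserve these numbers, so if there is a nontrivial invariant then $c_i=c_j$ for some $i\neq j$. Say $w_i\le w_j$. In the sum

$$0=c_j-c_i=\sum_{R\subseteq[n]\setminus\{i,j\}}\bigl(\varphi(R\cup\{j\})-\varphi(R\cup\{i\})\bigr)$$

every term is nonnegative, and hence zero. So the swap of $i$ and $j$ is an invariant, and it suffices to test the $\binom n2$ swaps.

When $w_i\le w_j$, the swap of $i$ and $j$ fails exactly when $\theta-w_j\le w(R)<\theta-w_i$ for some $R\subseteq[n]\setminus\{i,j\}$. The possible values of $w(R)$ are integers in $[-W,W]$, and we can list them all by introducing the weights one at a time. ■

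## 6. Conclusions and Future Work

Finding an invariant permutation is hard even when there is only one candidate and it is known in advance. The hardness needs neither depth nor a universal architecture, since it is present in a single gate.

Our two reductions economize in different ways: one uses weights $\pm1$ and many gates, and the other uses one gate and large weights. It would be interesting to know what happens in between. In particular, does Proposition 7 extend to networks with small weights and any fixed number of gates?
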